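# Unequal Error Protection in Polar Codes: A Kraft Inequality and the Distortion of a Transmitted Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent federated learning scheme sends the quantization bits of each gradient component on the best synthesized channels of a polar code, in order to obtain unequal error protection (UEP). We ask how much UEP a polar code can really supply over the binary erasure channel, and how accurately it can convey one real number. We find the protection of every information bit under optimal decoding. The bit on the best synthesized channel is always among the least protected. The protection levels obey a Kraft inequality, which a layered choice of the frozen set attains asymptotically. We then show that the least mean square error $D$ at block length $N$, over all frozen sets, index assignments and decoders, satisfies $-\ln D=\Theta(N^{\beta}(\log N)^{-\gamma})$. Here $\beta\approx0.7729$ is the positive fixed point of the binary entropy function, and $\gamma\approx0.1807$. For weakly decreasing information sets, which include polar and Reed–Muller codes, we determine $-\ln D$ up to a factor $1+o(1)$. Placing the most significant bit on the best channel gains nothing over equal protection. The layered design multiplies $-\ln D$ by a factor whose limit points fill an explicit interval, approximately $[1.12,1.83]$, at every erasure probability. Under successive cancellation, the bits should follow the decoding order, and the gain lies in the same interval.

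## I. Introduction

In federated learning (FL), users send quantized gradients to a server over noisy links. An error in a leading bit of a gradient costs far more than an error in a trailing bit, which suggests unequal error protection (UEP). Xiao, Kang and Liu [1] propose to obtain UEP from a polar code [2] by matching the significance of the bits to the Bhattacharyya parameters of the synthesized channels. The code enters their convergence bound through the mean square error of one gradient component.

Earlier work falls into three groups. The first uses polar codes for UEP in applications, e.g., [3], [4]. The second analyzes the block error probability and minimum distance of polar codes [5]–[7]. The third studies the transmission of one real number by other codes. Good block codes give distortion $e^{-\Theta(N)}$ [8], [9], while unequal repetition of the binary digits gives $e^{-\Theta(\sqrt N)}$ on the binary symmetric channel [10].

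This leaves two gaps. The first concerns protection. A Bhattacharyya parameter describes a decoder that is told all earlier inputs, so it need not describe the protection that a bit actually receives. The closest work is by Li, Ye and Hu [11]. They show that under successive cancellation (SC) the last input has the same error rate as every code bit, and they note its exposure to error propagation. To our knowledge, the attainable protection profiles have not been determined. The second gap concerns distortion: we know of no result on how fast it can decay when a polar code carries one number.

This paper addresses both gaps. First, we compute the separation vector, in the sense of [12], of every weakly decreasing monomial code. We prove a Kraft inequality for it and give an asymptotically matching construction. Second, we derive the distortion law and the exact asymptotic gain of UEP within this class of codes. The order of the exponent is established for arbitrary frozen sets, although there we locate the leading constant only within a factor $1.17$. We also solve the bit allocation problem under SC decoding, and we evaluate the code used in the experiments of [1].

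## II. System Model

We consider one gradient component $X$, uniform on $[0,1]$. It is sent in $N=2^m$ uses of a binary erasure channel (BEC) with erasure probability $\epsilon\in(0,1)$. Write $[m]=\{1,\dots,m\}$ and

$$\kappa=\ln4,\qquad \lambda=\ln\frac1\epsilon,\qquad K_k=\sum_{j\ge k}\binom mj .$$

Limits are taken as $m\to\infty$ with $\epsilon$ fixed, and $a\sim b$ means $a/b\to1$.

**Synthesized channels:** We label the channels by subsets $S\subseteq[m]$. Put $z_0=\epsilon$ and

$$z_j=\begin{cases}2z_{j-1}-z_{j-1}^2,&j\in S,\\ z_{j-1}^2,&j\notin S.\end{cases}\tag{1}$$

Channel $S$ has position $1+\sum_{j\notin S}2^{m-j}$ in the decoding order. Whether it outputs an erasure depends only on the erasure pattern, and this has probability $Z_S=z_m$ [2]. By (1), $Z_S$ increases strictly with $S$ under inclusion. The best channel is therefore $\emptyset$, and it is decoded last.

**Encoding:** Let $\mathcal A$ be a nonempty information set and $n=|\mathcal A|$. Up to the order of the coordinates, the codeword of $U\in\mathbb F_2^{\mathcal A}$ is the table of values on $\mathbb F_2^m$ of the polynomial [7]

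$$f(t)=\sum_{S\in\mathcal A}U_S\,t^S,\qquad t^S=\prod_{j\in S}t_j .$$

We identify a codeword with its coefficients, also written $f_S$. Row $t^S$ has weight $2^{m-|S|}$, so exactly $K_k$ of the $N$ rows have weight at least $2^k$.

We call $\mathcal A$ *closed* if it contains all subsets of its members. These are the weakly decreasing sets of [7]. The $n$ best channels form a closed set. So does the Reed–Muller set $\{S:|S|\le m-k\}$, which has size $K_k$.

**Quantization:** A quantizer is any map $X\mapsto U$, possibly randomized, such that

$$\Pr(U=u)\ge2^{-n-1}\quad\text{for all }u\in\mathbb F_2^{\mathcal A}.\tag{2}$$

This condition says that the whole code is used. Without it, any code could be presented as part of the polar code of rate one. It allows arbitrary index assignments, and it holds for two standard quantizers:

- *Truncation* keeps the first $n$ binary digits of $X$.
- *Stochastic rounding*, used in [1], rounds $X$ without bias to an adjacent multiple of $\Delta=1/(2^n-1)$ and writes the index in binary.

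**Reconstruction:** The server forms an estimate $\hat X$ from the channel output $Y$. The distortion is $D=\mathsf E(X-\hat X)^2$.

A scheme is *sorted* if $\mathcal A$ is closed, the quantizer is standard, and the most significant bit is placed on the best channel $\emptyset$. This includes every scheme that takes the $n$ best channels and gives better channels to more significant bits. Let $D_{\rm sort}$, $D_{\rm cl}$ and $D_{\rm all}$ be the infima of $D$ over sorted schemes, schemes with closed $\mathcal A$, and all schemes. In each case $n$ and the decoder are optimized too.

## III. Protection Levels and the Proposed Layered Code

### A. Protection of an individual bit

Let $P_S$ be the probability that the unerased coordinates do not determine $U_S$. This happens exactly when some codeword with $f_S=1$ has its whole support erased. For uniform $U$, the best decoder of $U_S$ has error probability $P_S/2$. For closed $\mathcal A$, define the *level* of $S\in\mathcal A$ by

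$$k(S)=m-\max\{|T|:S\subseteq T\in\mathcal A\}.$$

**Theorem 1.** *Let $\mathcal A$ be closed, and put $\tilde\epsilon=\epsilon\,(n+1)^{n/N}$.*

*(a) The least weight of a codeword with $f_S=1$ is $2^{k(S)}$, and*

$$\epsilon^{2^{k(S)}}\le P_S\le N^2\,\tilde\epsilon^{\,2^{k(S)}}.\tag{3}$$

*(b) If $S\subseteq T\in\mathcal A$, then $k(S)\le k(T)$ and $P_S\ge P_T/N$.*

Along inclusions, the levels therefore run opposite to the reliabilities. In particular, the best channel has the lowest level in the code.

*Proof.* (a) Suppose $f_S=1$, and take $T\supseteq S$ maximal with $f_T=1$. However the variables outside $T$ are fixed, the coefficient of $t^T$ remains $1$. Each of these $2^{m-|T|}$ restrictions is nonzero, so $f$ has weight at least $2^{m-|T|}\ge2^{k(S)}$. Conversely, let $T$ be a largest member of $\mathcal A$ containing $S$. Then

$$g^{(S)}=t^S\prod_{j\in T\setminus S}(1+t_j)\tag{4}$$

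is a codeword of weight $2^{k(S)}$ that contains $t^S$. This also gives the lower bound in (3).

For the upper bound we count codewords by averaging, in the spirit of the weight bound for transitive codes in [13]. A closed code is invariant under the translations $t\mapsto t+a$. Fix a set $I$ of $n$ coordinates that determines the codeword. If $f$ has weight $w$, its $N$ translates have on average $wn/N$ ones in $I$. Hence $f$ is specified by a translation and a subset of $I$ of size at most $wn/N$. There are thus at most $N(n+1)^{wn/N}$ codewords of weight $w$. A union bound over $w\ge2^{k(S)}$ proves (3) when $\tilde\epsilon\le1$. Otherwise the bound is trivial.

(b) The first claim follows from the definition. If $f_T=1$, the coefficient of $t^S$ in $f(t+a)$ is $\sum_{T'\supseteq S}f_{T'}a^{T'\setminus S}$. This is a nonzero multilinear polynomial in $a$, so it equals $1$ for some $a$. Thus, whenever an erasure pattern hides $U_T$, one of its $N$ translates hides $U_S$. Each translate has the same distribution as the pattern, so $P_T\le NP_S$. ∎

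### B. A Kraft inequality

Different bits can have different levels, subject to the following constraint.

**Theorem 2.** *Every closed information set satisfies*

$$\sum_{S\in\mathcal A}\frac1{K_{k(S)}}\le1 .\tag{5}$$

Reed–Muller codes give equality, with all levels equal. The inequality resembles the constraint of priority encoding transmission [14]. Its proof uses the averaging behind the LYM inequality [15].

*Proof.* Put $B_r=K_{m-r}=\sum_{j\le r}\binom mj$. Let $a_r$ be the fraction of the $r$-subsets of $[m]$ that lie in $\mathcal A$, with $a_{m+1}=0$.

For $j\le r<m$, a uniform $j$-subset of a uniform $(r+1)$-set is a uniform $j$-set. Hence at least a fraction $a_{r+1}$ of the $j$-sets are contained in a member of $\mathcal A$ of size $r+1$. These sets belong to $\mathcal A$ and have level below $m-r$.

It follows that the numbers $p_r=a_r-a_{r+1}$ are nonnegative, and they sum to $a_0=1$. It also follows that the number $n_r$ of inputs of level at least $m-r$ satisfies

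$$n_r\le\sum_{j\le r}(a_j-a_{r+1})\binom mj=\sum_{i\le r}p_iB_i .$$

With the convention $1/B_{m+1}=0$, summation by parts gives

$$\sum_{S\in\mathcal A}\frac1{K_{k(S)}}=\sum_{r=0}^m n_r\Big(\frac1{B_r}-\frac1{B_{r+1}}\Big)\le\sum_{i=0}^mp_i=1 .\qquad\blacksquare$$

### C. Layered information sets

To approach (5), we let the first few polarization steps select one of several degree bounds.

**Theorem 3.** *Fix $b\in(0,1)$ and $\pi_1,\dots,\pi_q\ge0$ with $\sum_i\pi_i<1$. Let $k_1>\dots>k_q$ be integers with $k_i/m\to b$. For large $m$, there is a closed set that is a disjoint union of classes $\mathcal A_1,\dots,\mathcal A_q$ such that*

$$\pi_iK_{k_i}\le|\mathcal A_i|\le K_{k_i},\qquad k(S)\ge k_i\ \text{ for all }S\in\mathcal A_i .$$

*Proof.* Let $p=\min\{1-b,1/2\}$. Fix $\ell$ so large that every atom of the binomial distribution $\mathrm{Bin}(\ell,p)$ is below $(1-\sum_i\pi_i)/q$. We can then cut $\{0,\dots,\ell\}$ into intervals $I_1,\dots,I_q$, listed from the top down, such that $I_i$ has probability greater than $\pi_i$. Define

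$$\mathcal A_i=\{S:\ |S\cap[\ell]|\in I_i,\ |S|\le m-k_i\}.$$

Passing to a subset cannot increase $|S\cap[\ell]|$, so it can only relax the bound on $|S|$. The union is therefore closed. A superset of $S\in\mathcal A_i$ in the union lies in a class $\mathcal A_{i'}$ with $i'\le i$, so it has size at most $m-k_i$. Hence $k(S)\ge k_i$.

Finally, let $S$ be uniform among the $K_{k_i}$ sets of size at most $m-k_i$. Then $|S|/m\to p$ in probability, and $S$ is uniform given its size. The indicators of $1,\dots,\ell$ thus converge in distribution to independent Bernoulli$(p)$ variables. This gives the lower bound on $|\mathcal A_i|$. ∎

## IV. Distortion Analysis

Let $h$ be the binary entropy function in bits, and let $\beta\approx0.77291$ be the solution of $h(\beta)=\beta$ in $(1/2,1)$. Define

$$\theta=\frac{1-\beta}{\beta}\approx0.2938,\qquad c_*=\frac{2-2\theta}{2-\theta}\approx0.8278,\qquad\gamma=\frac1{2\log_2(2/\theta)}\approx0.1807,$$

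$$E_{\rm eq}=\max_{0\le k\le m}\min\{\kappa K_k,\ \lambda2^k\},\qquad E(c)=\min_{0\le k\le m}\{\kappa K_{k+1}+c\,\lambda2^k\}.$$

**Theorem 4.** *For every $\epsilon\in(0,1)$:*

*(a) $-\ln D_{\rm sort}\sim E_{\rm eq}$, and Reed–Muller codes attain this.*

*(b) $-\ln D_{\rm cl}\sim E(c_*)$, and layered codes with truncation attain this.*

*(c) $-\ln D_{\rm cl}\le-\ln D_{\rm all}\le E(1)+\ln(96N)$.*

*(d) All three exponents are $\Theta\big(N^\beta(\log N)^{-\gamma}\big)$. The set of limit points of $\ln D_{\rm cl}/\ln D_{\rm sort}$ is exactly*

$$[\theta+c_*,\ 1+c_*]\approx[1.1216,\ 1.8278].$$

*Remark 1.* All inputs of a Reed–Muller code have the same level. By (a), sorting is therefore asymptotically no better than equal protection. By (d), layering raises the distortion to a power that oscillates with $N$ between about $1.12$ and $1.83$.

*Remark 2.* No frozen set, index assignment or decoder gives the exponential decay available from general codes [8].

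*Remark 3.* Formula (10) below shows that $\limsup E(1)/E(c_*)<1.17$, the worst case being $\theta\rho=1/(1-\theta)$. We do not determine whether sets that are not closed can improve on (b) within this margin.

*Proof of Theorem 4.* We use three lemmas, which are proved in the subsections below. The first fixes the scale. Define $\tau$ by

$$(2/\theta)^{\tau-\beta m}=\frac{\kappa}{\lambda(1-\theta)\sqrt{2\pi\beta(1-\beta)m}},\tag{6}$$

and put $k_0=\lfloor\tau\rfloor$, $M=\lambda2^{k_0}$ and $\rho=(2/\theta)^{\tau-k_0}$.

**Lemma 1.** *We have $M=\Theta(N^\beta m^{-\gamma})$, and $\kappa K_{k_0+j}\sim M\rho\,\theta^j$ for each fixed integer $j$. The limit points of $\rho$ fill $[1,2/\theta]$.*

**Lemma 2.** *Suppose the code of a scheme has a subspace of codimension $r$ that is spanned by words of weight at most $w$. Then $D\ge4^{-r}\epsilon^w/(96N)$. This includes the zero subspace, with $r=n$ and $w=0$.*

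**Lemma 3.** *Every sorted scheme has $D\ge\epsilon^{2^{k(\emptyset)}}/72$.*

For achievability we use truncation, with digit $i$ placed on $S_i$. The decoder finds the determined digits by Gaussian elimination and keeps those that precede the first undetermined one. This gives

$$D\le4^{-n}+\sum_{i=1}^n4^{-(i-1)}P_{S_i}.\tag{7}$$

We also need a cost function. Let $\omega_j(y)$ be the length of $(0,y]\cap(2^{j-1},2^j]$, and put

$$F(y)=\sum_{j\in\mathbb Z}\theta^{-j}\omega_j(y).\tag{8}$$

This function is increasing, convex and piecewise linear, with $F(2^j)=(2/\theta)^j/(2-\theta)$. Its inverse is concave, and so equals the minimum of its affine pieces:

$$F^{-1}(x)=\min_{j\in\mathbb Z}\{\theta^{j+1}x+c_*2^j\}.\tag{9}$$

By monotonicity of $K_k$ and $2^k$, only $k=k_0+O(1)$ matters in $E_{\rm eq}$ and $E(c)$. Comparing consecutive terms with Lemma 1 reduces this to $k\in\{k_0,k_0+1\}$. Thus, for $c\in\{c_*,1\}$,

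$$E_{\rm eq}\sim M\max\{1,\theta\rho\},\qquad E(c)\sim M\min\{\theta\rho+c,\ \theta^2\rho+2c\},\tag{10}$$

and $E(c_*)\sim MF^{-1}(\rho)$.

*Part (a).* A sorted scheme with $k=k(\emptyset)$ has $n\le K_k$. Lemmas 2 and 3 give $-\ln D\le\min\{\kappa K_k,\lambda2^k\}+\ln(96N)$. Conversely, take the Reed–Muller set with $k\in\{k_0,k_0+1\}$. Here $n=O(M)$, so $\tilde\epsilon\to\epsilon$. Then (3) and (7) give $-\ln D\ge\min\{\kappa K_k,\lambda2^k\}-o(M)$.

*Part (c).* The first inequality is immediate. For any $\mathcal A$, the selected rows of weight at most $2^k$ span a subspace of codimension at most $K_{k+1}$. Lemma 2 gives the second inequality.

*Part (b), converse.* Take a scheme with closed $\mathcal A$, and define $y$ by $yM=-\ln(96ND)$. We may assume $y>0$. By (c) and (10), $y<4$ for large $m$.

The monomials of level at most $k$ span a subspace $V_k$. The words (4) with $k(S)\le k$ lie in $V_k$ and have weight at most $2^k$. They form a basis of $V_k$, since $g^{(S)}$ equals $t^S$ plus terms of higher degree.

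List the levels as $k_{(1)}\ge\dots\ge k_{(n)}$. The codimension of $V_{k_{(i)}}$ is at most $i-1$, so Lemma 2 gives

$$\kappa n\ge yM,\qquad\lambda2^{k_{(i)}}\ge yM-\kappa(i-1)\quad(1\le i\le n).$$

By the first inequality, $M\omega_j(y)/\kappa+O(1)$ of the right-hand sides lie in $(2^{j-1}M,2^jM]$. Each of them forces $k_{(i)}\ge k_0+j$. For fixed $J$, Theorem 2 and Lemma 1 now yield

$$1\ge\sum_{j=-J}^{2}\frac{M\omega_j(y)/\kappa-O(1)}{K_{k_0+j}}\ge\frac{F(y)-F(2^{-J-1})}{\rho}-o(1).$$

Since $J$ is arbitrary, $y\le F^{-1}(\rho)+o(1)$.

*Part (b), achievability.* It suffices to consider a subsequence on which $\rho$ converges, say to $\rho_\infty$. Fix $J$ and $0<y<F^{-1}(\rho_\infty)$, and note that $y<4$. The numbers $\pi_j=\theta^{-j}\omega_j(y)/\rho_\infty$, for $-J\le j\le2$, have sum less than $1$. Theorem 3 provides classes $\mathcal A_j$ of level at least $k_0+j$ with

$$\kappa|\mathcal A_j|\ge M(\omega_j(y)-o(1)).$$

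Again $n=O(M)$, so $\tilde\epsilon\to\epsilon$.

Assign the digits, most significant first, to the classes in decreasing order of $j$. If digit $i$ falls in $\mathcal A_j$, then

$$\kappa(i-1)\ge M(y-2^j-o(1)),\qquad-\ln P_{S_i}\ge M(2^j-o(1)).$$

Also $\kappa n\ge M(y-2^{-J-1}-o(1))$. By (7), $-\ln D\ge M(y-2^{-J-1}-o(1))$. Now let $J\to\infty$ and $y\to F^{-1}(\rho_\infty)$.

*Part (d).* The order follows from (10) and Lemma 1. With $s=\theta\rho$, the ratio of the exponents is

$$\frac{\min\{s+c_*,\ \theta s+2c_*\}}{\max\{1,s\}}+o(1).$$

The fraction increases from $\theta+c_*$ to $1+c_*$ on $[\theta,1]$, and decreases back to $\theta+c_*$ on $[1,2]$. The limit points of $s$ fill $[\theta,2]$ by Lemma 1. ∎

### A. Proof of Lemma 1

For $k=\beta m+O(\log m)$, the ratios $\binom m{j+1}/\binom mj$ with $j\ge k$ are at most $\theta+o(1)$. They tend to $\theta$ when $j-k$ is bounded. Hence $K_k\sim\binom mk/(1-\theta)$. Since $h(\beta)=\beta$ and $h'(\beta)=\log_2\theta$, Stirling's formula gives

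$$K_k\sim\frac{N^\beta\,\theta^{k-\beta m}}{(1-\theta)\sqrt{2\pi\beta(1-\beta)m}}.$$

By (6), this reads $\kappa K_k\sim\lambda2^\tau\theta^{k-\tau}$. Also $\tau=\beta m-\gamma\log_2m+\text{const}$. These two facts give the first two claims.

It remains to show that every point of $\mathbb R/\mathbb Z$ is a limit point of $\tau$. If $\beta$ is rational, restrict $m$ to multiples of its denominator, and note that $\gamma\log_2m$ diverges with increments tending to zero. If $\beta$ is irrational, then for every $\delta>0$ there is a length such that $\beta m$ is $\delta$-dense modulo $1$ on every window of that length. Across such a window, $\gamma\log_2m$ changes by $o(1)$. ∎

### B. Proof of Lemma 2

Make $U$ uniform, keeping the conditional law of $(X,Y)$ given $U$. All expectations below refer to this new law. By (2), its density with respect to the old law is at most $2$. Hence $X$ has density at most $2$, and $D\ge D'/2$, where $D'$ is the new minimum mean square error. Put $\mu(U)=\mathsf E[X|U]$. Since $X-U-Y$ is a Markov chain,

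$$D'=\mathsf E\operatorname{Var}(X|U)+\mathsf E\operatorname{Var}(\mu(U)|Y).\tag{11}$$

Let $g$ be a codeword of weight at most $w$, and reveal the unordered pair $\{U,U+g\}$ to the decoder. When the support of $g$ is erased, the two members remain equally likely. Therefore

$$\mathsf E\operatorname{Var}(\mu(U)|Y)\ge\tfrac14\,\epsilon^w\,\mathsf E\big(\mu(U+g)-\mu(U)\big)^2.\tag{12}$$

Choose a basis $g_1,\dots,g_{n-r}$ of the subspace from words of weight at most $w$. Let $C$ be the coset that contains $U$. The Poincaré inequality on the cube [16, Ch. 2] states that

$$\operatorname{Var}\phi\le\tfrac14\sum_i\mathsf E\big(\phi(\xi+e_i)-\phi(\xi)\big)^2$$

for a real function $\phi$ of a uniform binary vector $\xi$. Apply it on each coset in this basis, and then use (12) and (11):

$$\mathsf E\operatorname{Var}(X|C)=\mathsf E\operatorname{Var}(X|U)+\mathsf E\operatorname{Var}(\mu(U)|C)\le N\epsilon^{-w}D'.$$

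Each coset has probability $2^{-r}$, so the density of $X$ given $C$ is at most $2^{r+1}$. A density bounded by $B$ has variance at least $1/(12B^2)$. The left side is thus at least $4^{-r}/48$, and the lemma follows. ∎

### C. Proof of Lemma 3

Keep the uniform law of $U$, and consider

$$\mathsf E[\mu(U)|U_\emptyset=1]-\mathsf E[\mu(U)|U_\emptyset=0].$$

For truncation this difference is $1/2$. For stochastic rounding, $\mu$ equals the quantization level, except that the two end levels move inward by $\Delta/3$. The difference is then $\Delta(2^{n-1}-2^{2-n}/3)\ge1/3$.

By Jensen's inequality, every codeword $g$ with $g_\emptyset=1$ therefore satisfies

$$\mathsf E\big(\mu(U+g)-\mu(U)\big)^2\ge1/9.\tag{13}$$

Take $g=g^{(\emptyset)}$ in (12), and use (11) and $D\ge D'/2$. ∎

## V. Allocation of Quantization Bits under Successive Cancellation

We now restrict the receiver to SC erasure decoding. It recovers the information bits in decoding order and halts at the first one whose synthesized channel erases. The estimate is any function of the recovered bits and the erasure pattern.

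Put $L_S=-\ln Z_S$, and list each information set as $S_1,\dots,S_n$ in decoding order. Consider the problems

$$P1:\quad E_{\rm SC}=\max_{\mathcal A}\ \min\Big\{\kappa n,\ \min_i\big[L_{S_i}+\kappa(i-1)\big]\Big\},$$

$$P2:\quad e_{\rm SC}=\max_{\mathcal A}\ \min\Big\{\kappa n,\ \min_iL_{S_i}\Big\}.$$

**Theorem 5.** *Under SC decoding:*

*(a) The least distortion over all schemes satisfies $-\ln D=E_{\rm SC}+O(\ln N)$. Truncation attains this, with the $i$-th digit on the $i$-th decoded input. The least distortion over sorted schemes satisfies $-\ln D=e_{\rm SC}+O(\ln N)$.*

*(b) Both exponents are $\Theta(N^\beta(\log N)^{-\gamma})$. Every limit point of $E_{\rm SC}/e_{\rm SC}$ lies in $[\theta+c_*,\,1+c_*]$.*

### A. Optimization of the bit order

We first prove (a). With digit $i$ on $S_i$, the decoder halts at $S_i$ with probability at most $Z_{S_i}$. Hence $D\le4^{-n}+\sum_i4^{-(i-1)}Z_{S_i}$.

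Conversely, fix an erasure pattern for which channel $S_i$ erases. The estimate then depends only on the first $i-1$ information bits. By (2), each value of these bits has probability at least $2^{-i}$, so the conditional variance of $X$ is at least $4^{-i}/12$. Thus $D\ge4^{-i}Z_{S_i}/12$. Likewise $D\ge4^{-n-1}/12$. This proves the first claim.

In a sorted scheme the most significant bit is decoded last, so it is lost whenever any selected channel erases. Repeat the argument for (12), with $g$ changing only that bit, and use (13). This gives $D\ge\max_{S\in\mathcal A}Z_S/72$. Conversely, the $n$ best channels give $D\le4^{-n}+n\max_{S\in\mathcal A}Z_S$. This proves the claim for sorted schemes. ∎

Problem $P1$ has a greedy solution. Given a target $E>0$, scan the channels in decoding order. Keep $S$ if $L_S\ge E-\kappa r$, where $r$ is the number of channels already kept. By induction, the $i$-th kept channel comes no later than the $i$-th member of any set of value at least $E$. So $E\le E_{\rm SC}$ exactly when the scan keeps at least $E/\kappa$ channels.

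*Remark 4.* Sorted schemes follow the design principle stated in [1]. The displayed formulas of [1] index the bits in the opposite direction, which puts the most significant bit on the worst selected channel. The bound $D\ge\max_S Z_S/72$ holds for that order too, by the same argument.

### B. Gain of the optimized allocation

We now prove (b). We use the idea from [6] that only the first few polarization steps need to be tracked exactly.

*Step 1: a proxy for $L_S$.* In (1), put $p_j=j-|S\cap[j]|$. The quantity $2^{-p_j}\ln(1/z_j)$ starts at $\lambda$. It is unchanged when $j\notin S$, and it falls by $2^{-p_j}\ln(2-z_{j-1})\le2^{-p_j}$ when $j\in S$.

Fix $\ell$. The value at $j=\ell$ depends only on $v=S\cap[\ell]$, and we call it $\Lambda_v\in(0,\lambda]$. Define $\tilde L_S=\Lambda_v2^{m-|S|}$. Then

$$0\le\tilde L_S-L_S\le2^{m-|S|}R_S,\qquad R_S=\sum_{\ell<j\le m}2^{-p_j}.\tag{14}$$

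Let $S$ be uniform of size $m-k$, where $k\ge m/2$. Sampling without replacement does not increase the expectation of a convex function of the sample sum, compared with sampling with replacement [17, Thm. 4]. Hence $\mathsf E\,2^{-p_j}\le(1-k/2m)^j\le(3/4)^j$, and

$$\mathsf ER_S\le3(3/4)^\ell.\tag{15}$$

Let $\tilde E$ and $\tilde e$ be the values of $P1$ and $P2$ with $\tilde L$ in place of $L$.

*Step 2: the order of $e_{\rm SC}$.* Since $L_S\le\tilde L_S\le\lambda2^{m-|S|}$, we have $e_{\rm SC}\le\tilde e\le E_{\rm eq}=O(M)$.

There are $\Theta(M)$ sets of size $m-k_0$. A fraction $\beta^\ell+o(1)$ of them avoid $[\ell]$, and these have $\Lambda_v=\lambda$. By (15), a fraction at most $6(3/4)^\ell/\lambda$ have $R_S>\lambda/2$. Since $\beta>3/4$, a large fixed $\ell$ leaves a positive fraction with $L_S\ge M/2$. Thus $e_{\rm SC}\ge c_1M$ for large $m$, where $c_1>0$ depends only on $\epsilon$.

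*Step 3: accuracy of the proxy.* Fix a small $\delta>0$, and call $S$ bad if $\tilde L_S-L_S>\delta M$. A bad set has $m-|S|>k_0+\log_2\delta$. By (14), (15) and Markov's inequality, the number of bad sets is at most

$$\frac{3(3/4)^\ell}{\delta M}\sum_{k>k_0+\log_2\delta}\binom mk2^k .$$

Consecutive terms of the sum have ratio at most $2\theta+o(1)<1$. The sum is therefore $O(M^2)$, with a constant that depends on $\delta$ but not on $\ell$. For a large fixed $\ell$, there are at most $\delta M$ bad sets. Deleting them from an optimal information set gives

$$0\le\tilde E-E_{\rm SC}\le(1+\kappa)\delta M,\qquad0\le\tilde e-e_{\rm SC}\le(1+\kappa)\delta M.\tag{16}$$

*Step 4: counting in blocks.* The sets with a given $v=S\cap[\ell]$ are consecutive in decoding order, and we call them block $v$. In this block, $\tilde L_S\ge x$ means $m-|S|\ge k$, where $k=\lceil\log_2(x/\Lambda_v)\rceil$. For $x=\Theta(M)$, the counting in the proof of Theorem 3 shows that the number of such sets is

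$$K_k\big(\beta^{\ell-|v|}(1-\beta)^{|v|}+o(1)\big).\tag{17}$$

Doubling $x$ raises $k$ by one, and so multiplies this count by $\theta+o(1)$. The same holds for the strict inequality $\tilde L_S>x$.

Let $a_v$ and $a'_v$ be $\kappa/\tilde e$ times the numbers of sets in block $v$ with $\tilde L_S\ge\tilde e$ and $\tilde L_S>\tilde e$, respectively. The definition of $\tilde e$ gives

$$\sum_va'_v\le1\le\sum_va_v .$$

Since $\Lambda_v\le\lambda$ and $\tilde e\ge c_1M$, (17) gives $a_v=O(\beta^\ell)$ for large $m$, with a constant independent of $\ell$. We choose $\ell$ so large that (16) holds and $a'_v\le a_v\le\delta$ for all $v$.

*Step 5: lower bound.* Fix $J$ and $0<y<F^{-1}(1)=\theta+c_*$. Take $\delta$ with $(J+2)\delta<1-F(y)$. We can form consecutive disjoint runs of blocks, labelled $j=1,0,\dots,-J$, such that run $j$ has $\sum a_v\ge\theta^{-j}\omega_j(y)$. This is possible because each run need overshoot its target by at most $\delta$.

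In run $j$, select every $S$ with $\tilde L_S\ge2^j\tilde e$. By Step 4, this selects at least $(\omega_j(y)-o(1))\tilde e/\kappa$ inputs. An input selected in run $j$ is thus preceded by at least $(y-2^j-o(1))\tilde e/\kappa$ selected inputs. In total, at least $(y-2^{-J-1}-o(1))\tilde e/\kappa$ inputs are selected. Hence

$$\tilde E\ge(y-2^{-J-1}-o(1))\,\tilde e .$$

*Step 6: upper bound.* Fix $y$ with $1+c_*=F^{-1}(1/\theta)<y\le2$, and suppose $\tilde E\ge y\tilde e$. Take a set attaining $\tilde E$. For $-J\le j\le1$, let group $j$ consist of its members $S_i$ with

$$y\tilde e-\kappa(i-1)\in(2^{j-1}\tilde e,\ 2^j\tilde e].$$

The group has $\omega_j(y)\tilde e/\kappa+O(1)$ members, all with $\tilde L_S>2^{j-1}\tilde e$. By Step 4, the blocks that it meets have $\sum a'_v\ge\theta^{1-j}\omega_j(y)-o(1)$.

The groups follow one another in decoding order, so each shares at most one block with the earlier groups. Summing over $j$ gives

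$$\theta\big(F(y)-F(2^{-J-1})\big)\le1+(J+2)\delta+o(1).$$

Since $\theta F(y)>1$, this fails for large $m$ if $J$ is chosen large and then $\delta$ small. Hence $\tilde E<y\tilde e$.

By (16) and Step 2, $E_{\rm SC}/e_{\rm SC}=\tilde E/\tilde e+O(\delta)$. Let $\delta\to0$, then $J\to\infty$, and then let $y$ approach the endpoint in each of Steps 5 and 6. Together with Step 2, this proves (b). ∎

## VI. Numerical Results

The gains above are asymptotic, but Theorem 1 already matters for short codes. Take $N=32$ and $\epsilon=1/2$, one of the settings of [1]. Table I lists the seven best channels, computed from (1). Exchanging a step $j\in S$ with a following step $j+1\notin S$ lowers $Z_S$, because $(2z-z^2)^2>2z^2-z^4$ on $(0,1)$. Hence $\{4,5\}$ is the best set of size at least two.

**Table I.** Protection of the bits when the $n$ best channels are used.

| $S$ | $Z_S$ | $2^{k(S)}$, $n=5$ | $10^4P_S$, $n=5$ | $2^{k(S)}$, $n=7$ | $10^4P_S$, $n=7$ |
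|---|---|---|---|---|---|
| $\emptyset$ | $2.3\times10^{-10}$ | 16 | 2.22 to 2.29 | 8 | $\ge39$ |
| $\{5\}$ | $3.1\times10^{-5}$ | 16 | 2.36 to 2.45 | 8 | $\ge39$ |
| $\{4\}$ | $6.1\times10^{-5}$ | 16 | 2.36 to 2.45 | 8 | $\ge39$ |
| $\{3\}$ | $2.2\times10^{-4}$ | 16 | 2.36 to 2.45 | 16 | $\le9.8$ |
| $\{2\}$ | $1.3\times10^{-3}$ | 16 | 2.36 to 2.45 | 16 | $\le9.8$ |
| $\{1\}$ | $1.0\times10^{-2}$ | frozen | – | 16 | $\le9.8$ |
| $\{4,5\}$ | $1.6\times10^{-2}$ | frozen | – | 8 | $\ge39$ |

**Five bits:** This is the constant-length code of [1]. It consists of the affine functions of $t_2,\dots,t_5$. A bit is hidden exactly when one of $r$ supports of size $16$ is erased, where $r=15$ for $\emptyset$ and $r=16$ otherwise. Two distinct supports cover at least $24$ coordinates, so the Bonferroni inequalities give

$$r2^{-16}-\tbinom r2 2^{-24}\le P_S\le r2^{-16}.$$

The Bhattacharyya parameters span more than six orders of magnitude, yet the five loss probabilities agree within ten percent. The bound of a bit's error probability by $Z_S$, used in [1], therefore cannot hold for any decoder that is not told the earlier inputs.

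**Seven bits:** The lower bounds come from (3). For $j\le3$, the $64$ codewords containing $t_j$ all have weight $16$, which gives the upper bounds. The bits on the three best channels are lost at least four times as often as those on the next three.

## VII. Conclusion

The protection of a bit in a polar code is governed by the largest selected monomial that contains it, and the protection levels obey an asymptotically tight Kraft inequality. The least distortion of one gradient component is $\exp\{-\Theta(N^\beta(\log N)^{-\gamma})\}$ with $h(\beta)=\beta$. Sorting the bits by channel reliability gives only the exponent of equal protection. A strict gain is obtained by layering the information set or, under SC decoding, by selecting the channels greedily and sending the most significant bits first. The exact leading constant under optimal decoding remains open for information sets that are not closed.
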